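# Generalization Implies Uniform Stability of Regularization Algorithms, up to a Vanishing Modification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform stability is sufficient for generalization, but many algorithms that generalize, including ℓ₁ regularization, do not have it. We show that for penalized empirical-risk minimization this failure can always be repaired. The hypothesis space, the penalty and the tie-breaking rule are arbitrary, and the loss is only assumed to be bounded. With a fixed regularization parameter, such an algorithm generalizes uniformly over distributions if and only if it is asymptotically equivalent to a uniformly stable randomized algorithm. Equivalence means that the two penalized losses agree in mean absolute value, on training and test points, uniformly over distributions. Every stability rate with $\sqrt n\,\beta_n\to\infty$ can be attained, and this threshold is sharp. If the expected generalization gap is at most $\sqrt{d/n}$ at every sample size, then any fixed accuracy of approximation is attained with $\beta$ of order $\sqrt{d/n}$, up to logarithms, and this order cannot be improved in general. When the gap is $O(n^{-1/2})$, a rate $o(n^{-1/2})$ is attainable exactly when the population problem is uniformly well-posed.

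## 1 Introduction

Given a dataset $\mathbf z$ of $n$ independent points $z_i=(x_i,y_i)$, a *regularization algorithm* returns

$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^nV(f(x_i),y_i)+\lambda\mathcal P(f)\Big\}. \tag{1}$$

An algorithm is *uniformly $\beta$-stable* if replacing one training point changes its loss by at most $\beta$, for every dataset and every test point. Bousquet and Elisseeff [1] showed that this property implies generalization. Wibisono, Rosasco and Poggio [17] derived it from a convexity condition on $\mathcal P$. They asked whether their condition is necessary, and whether ℓ₁ regularization, which is not uniformly stable [18], is stable in some weaker sense that still yields generalization. Both questions concern how much of the generalization of (1) is accounted for by uniform stability.

The usual view is that uniform stability is much too strong to be necessary, since even a choice between two classifiers violates it. Converse theorems have therefore taken one of two routes. The first keeps the algorithm and weakens stability to a property of typical datasets [9, 14]. The second keeps uniform stability and constructs another learner with small risk [15, 4]. That learner need not resemble the original one. For example, with fair coin labels, the majority label of $o(n)$ of the points is asymptotically independent of the majority label of all $n$. Bagging [16] likewise stabilizes an algorithm without promising to reproduce its output.

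In this paper we keep both the worst-case definition of stability and the behavior of the given algorithm. Informally, our main result is the following.

> *For a bounded loss and a fixed $\lambda$, algorithm (1) generalizes uniformly over distributions if and only if some uniformly stable randomized algorithm incurs nearly the same penalized loss on nearly all training and test points, with high probability, whatever the distribution.*

No convexity or uniform convergence is assumed, and the stable algorithm does not know the distribution. We also determine how stable it can be.

1. Every rate with $\sqrt n\,\beta_n\to\infty$ is attainable, however slowly (1) generalizes (Theorem 3.6). The rate $O(n^{-1/2})$ is not always attainable (Proposition 4.1).
2. If the expected generalization gap is at most $\sqrt{d/n}$ for all $n$, then $\tilde O(d\beta^{-2}\varepsilon^{-6})$ points suffice for stability $\beta\le\varepsilon$ and approximation error $O(\varepsilon)$ (Theorem 3.9). The factor $d\beta^{-2}$ cannot be improved (Proposition 4.1).
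3. If the gap is $O(n^{-1/2})$, as it is throughout the setting of [17], then the rate $o(n^{-1/2})$ used in that paper is attainable exactly for uniformly well-posed problems. In that case every rate with $n\beta_n\to\infty$ is attainable (Theorem 5.1).

The closest construction is that of Dagan and Feldman [4], who learn a VC class stably by applying the exponential mechanism [12] to candidates built from a subsample. We use the same design. Our candidates come from the minimax argument of sample compression [13, 5]. The first result also needs almost-minimizers to be close to each other. Caponnetto and Rakhlin [2] proved this for Donsker classes, and Kur, Putterman and Rakhlin [8] treated least squares over convex classes. We prove the version that we need without these assumptions. For the second result, the analysis of a single selection loses a factor $d$ in $\beta$. We avoid this loss by a chain of selections, each of which fixes a longer random sketch of the solution. The chain is inspired by iterative localization in private optimization [7].

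Section 2 gives the definitions, and Section 3 proves the two main theorems. Section 4 contains examples and lower bounds. Section 5 treats rates below $n^{-1/2}$, and Section 6 discusses what remains open.

## 2 Problem Setting

### 2.1 Hypotheses and Losses

Let $\mathcal Z$ be the data space and $\mathcal H$ any set of hypotheses. We fix $\lambda\ge0$ and absorb the penalty into the loss:

$$\ell_f(x,y)=\big(V(f(x),y)+\lambda\mathcal P(f)\big)/M .$$

Here $V,\mathcal P\ge0$. Our standing assumption is that $M$ can be chosen so that $0\le\ell_f\le1$. If $V$ is bounded, this holds after discarding the hypotheses whose penalty is too large for them ever to solve (1).

We assume that the minimum in (1) is attained, and let $A$ be any rule that selects a minimizer $f_{\mathbf z}$ for each finite dataset. On the empty dataset $A$ returns an arbitrary hypothesis. We write $a_{\mathbf z}=\ell_{f_{\mathbf z}}$. The rule $A$ and the infima and suprema below are assumed measurable, which is automatic when $\mathcal Z$ is countable.

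The *dictionary setting* of [17] is a special case. There $\lambda>0$, and $f_\alpha=\sum_j\alpha_j\varphi_j$ with $\alpha\in\ell_2$. The features take values in a Hilbert space and satisfy $\sum_j|\varphi_j(x)|^2\le\kappa$. The loss is convex and $L$-Lipschitz in the prediction, $V(0,y)\le B$, and $\mathcal P$ is coercive. We take

$$\mathcal H=\{\alpha:\lambda\mathcal P(\alpha)\le B+\lambda\mathcal P(0)\}.$$

This set contains every minimizer and lies in a ball of some radius $\tau$, so $M=L\kappa^{1/2}\tau+2B+\lambda\mathcal P(0)$ is admissible.

For a distribution $\rho$ on $\mathcal Z$, write $\rho h=\int h\,d\rho$ and $\|h\|_\rho=\rho|h|$. The empirical distribution is $\rho_{\mathbf z}$, and $\|h\|_{\mathbf z}=\rho_{\mathbf z}|h|$. Unless stated otherwise, $\mathbf z\sim\rho^n$. The letter $C$ denotes absolute constants.

### 2.2 Stability, Generalization and Equivalence

**Generalization.** Put $\gamma_0=1$ and

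$$\gamma_n=\sup_{m\ge n}\ \sup_\rho\ \mathbb E_{\mathbf z\sim\rho^m}\big[\rho a_{\mathbf z}-\rho_{\mathbf z}a_{\mathbf z}\big].$$

We say that $A$ *generalizes* if $\gamma_n\to0$. The penalty cancels in this difference, so $M\gamma_n$ measures the usual expected gap for $V$.

**Stability.** For a randomized algorithm $A'$ with values in $\mathcal H$, let $b_{\mathbf z}(\zeta)=\mathbb E\,\ell_{A'(\mathbf z)}(\zeta)$, the expectation being over the internal randomness. As in [6, 4], $A'$ is *uniformly $\beta$-stable* if

$$\sup_{\zeta\in\mathcal Z}|b_{\mathbf z}(\zeta)-b_{\mathbf z'}(\zeta)|\le\beta$$

whenever $\mathbf z,\mathbf z'\in\mathcal Z^n$ differ in one point. The algorithms built in Sections 3 and 5 have a stronger property: their output laws on $\mathbf z$ and $\mathbf z'$ are within $\beta$ in total variation. They are therefore also uniformly $M\beta$-stable for the unpenalized loss $V$.

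**Equivalence.** Define

$$\operatorname{dist}_n(A,A')=\sup_\rho\ \mathbb E\big[\|a_{\mathbf z}-b_{\mathbf z}\|_\rho+\|a_{\mathbf z}-b_{\mathbf z}\|_{\mathbf z}\big].$$

The two algorithms are *equivalent* if $\operatorname{dist}_n(A,A')\to0$. This compares them on the same dataset, point by point, and is much stronger than equality of their risks. We compare penalized losses because tied minimizers may trade loss against penalty. When $\lambda=0$ there is no distinction.

## 3 Stable Versions of Regularization Algorithms

We begin with some consequences of minimization and the tools for the construction. We then prove the asymptotic theorem and its finite-sample counterpart.

### 3.1 Regularization Algorithms

Let

$$L_{\mathbf z}(f)=\sum_i\ell_f(z_i),\qquad v(\mathbf z)=\min_fL_{\mathbf z}(f),\qquad\Delta_{\mathbf z}(f)=L_{\mathbf z}(f)-v(\mathbf z),$$

and let $\mathcal E^*=\inf_f\rho\ell_f$. Since $\mathbb E v(\mathbf z)/n\le\mathcal E^*\le\mathbb E\rho a_{\mathbf z}$, we have

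$$\mathbb E\rho a_{\mathbf z}\le\mathcal E^*+\gamma_n,\qquad \mathbb E v(\mathbf z)/n\ge\mathcal E^*-\gamma_n. \tag{2}$$

Let $\mathbf z\setminus I$ denote the dataset with the positions in $I$ deleted. For every $f$ and $I$,

$$\sum_{i\in I}\ell_f(z_i)-\Delta_{\mathbf z}(f)\ \le\ v(\mathbf z)-v(\mathbf z\setminus I)\ \le\ \sum_{i\in I}a_{\mathbf z\setminus I}(z_i). \tag{3}$$

A *$p$-random set* contains each position independently with probability $p$. For $p\le1/4$, such a set satisfies

$$\mathbb E\big[|I|\,\gamma_{n-|I|}\big]\le pn\,\bar\gamma_n,\qquad\text{where }\bar\gamma_n=\gamma_{\lfloor n/2\rfloor}+4/n. \tag{4}$$

Indeed, the left side equals $pn\,\mathbb E\gamma_{n-1-X}$ with $X\sim\mathrm{Bin}(n-1,p)$, and Chebyshev's inequality gives $\Pr(X\ge n/2)\le4/n$.

The first lemma allows us to check equivalence on the training points alone, or on the test points alone.

**Lemma 3.1.** *If $A'$ is uniformly $\beta$-stable and $n\ge2$, then*

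$$\big|\,\mathbb E\|a_{\mathbf z}-b_{\mathbf z}\|_\rho-\mathbb E\|a_{\mathbf z}-b_{\mathbf z}\|_{\mathbf z}\big|\le\beta+5\gamma_{n-1}.$$

*Proof.* Draw $\zeta\sim\rho$ independently, and let $\mathbf z^i$ be $\mathbf z$ with $z_i$ replaced by $\zeta$. The two expectations equal

$$\mathbb E|a_{\mathbf z}(\zeta)-b_{\mathbf z}(\zeta)|\quad\text{and}\quad\frac1n\sum_i\mathbb E|a_{\mathbf z^i}(\zeta)-b_{\mathbf z^i}(\zeta)|.$$

Their difference is at most $\beta+\frac1n\sum_i\mathbb E|X_i|$, where $X_i=a_{\mathbf z}(\zeta)-a_{\mathbf z^i}(\zeta)$. Moreover, $\frac1n\sum_i\mathbb EX_i\le\gamma_n$.

Let $\mathbf w=\mathbf z\setminus\{i\}$ and $\mathbf z^+=(\mathbf z,\zeta)$. By (3),

$$X_i\ge v(\mathbf z^+)-v(\mathbf z)-v(\mathbf z^i)+v(\mathbf w)\ge v(\mathbf z^+)-v(\mathbf w)-a_{\mathbf w}(z_i)-a_{\mathbf w}(\zeta)=-\Delta_{\mathbf z^+}(f_{\mathbf w}).$$

Let $v_m$ be the expected minimum for $m$ points. Averaging $v(\mathbf z\setminus\{i\})\le v(\mathbf z)-a_{\mathbf z}(z_i)$ over $i$ shows that $v_m/m$ is nondecreasing. Hence

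$$\mathbb E\Delta_{\mathbf z^+}(f_{\mathbf w})=2\,\mathbb E\rho a_{\mathbf w}-(v_{n+1}-v_{n-1})\le2\Big(\mathbb E\rho a_{\mathbf w}-\frac{v_{n-1}}{n-1}\Big)\le2\gamma_{n-1}.$$

The claim follows from $|X_i|\le X_i+2\Delta_{\mathbf z^+}(f_{\mathbf w})$. □

Next we build a finite list of candidates. Fix $0<\varepsilon\le1/2$ and $k\ge1$ with $\gamma_k\le\varepsilon$. Let $q=\lceil\varepsilon^{-2}\rceil$, and let $m\ge3$ be the least integer with $m\ge2kq\varepsilon^{-2}\ln m$.

The *pool* $(w_1,\dots,w_m)$ consists of the points of $\mathbf z$ at $m$ independent uniform positions. A tuple $J\in\{1,\dots,m\}^{kq}$ describes $q$ datasets, each made of $k$ pool points. Run $A$ on each of them, and let the *candidate* $g_J$ be the average of the $q$ resulting loss functions. The logarithm of the number of tuples is $H=kq\ln m$, and

$$m\le Ck\varepsilon^{-4}\ln(k/\varepsilon),\qquad H\le Ck\varepsilon^{-2}\ln(k/\varepsilon). \tag{5}$$

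To *return* $g_J$ means to output one of its $q$ hypotheses uniformly at random.

**Lemma 3.2.** *For every fixed $\mathbf z$ and $f$, the expectation over the pool satisfies*

$$\mathbb E\min_J\|g_J-\ell_f\|_{\mathbf z}\le6\varepsilon+\Delta_{\mathbf z}(f)/n.$$

*Proof.* Fix the pool. For any distribution $\nu$ on it, (2) provides a dataset of $k$ pool points whose solution has $\nu$-risk at most $\nu\ell_f+\varepsilon$. By the minimax theorem for finite games, some mixture $\bar g$ of the losses of such solutions satisfies $\bar g(w_i)\le\ell_f(w_i)+\varepsilon$ for every $i$.

At each point, the average of $q$ independent draws from this mixture differs from $\bar g$ by at most $\varepsilon$ in expectation. So, with $\phi_J=(g_J-\ell_f)_+$, some $J$ has $\frac1m\sum_i\phi_J(w_i)\le2\varepsilon$.

For each fixed $J$,

$$\rho_{\mathbf z}\phi_J\le\frac1m\sum_i\phi_J(w_i)+\frac{kq}m+X_J,\qquad X_J=\frac1m\sum_{i\notin J}\big(\rho_{\mathbf z}\phi_J-\phi_J(w_i)\big).$$

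Given the pool points named in $J$, the terms of $X_J$ are independent and centered. By Hoeffding's lemma, $X_J$ is sub-Gaussian with variance proxy $1/(4m)$. Therefore $\mathbb E\max_JX_J\le\sqrt{H/(2m)}\le\varepsilon/2$. Since $kq/m\le\varepsilon/2$, we obtain $\mathbb E\min_J\rho_{\mathbf z}\phi_J\le3\varepsilon$.

Finally, $\|g_J-\ell_f\|_{\mathbf z}=2\rho_{\mathbf z}\phi_J+\rho_{\mathbf z}(\ell_f-g_J)$, and $\rho_{\mathbf z}g_J\ge v(\mathbf z)/n$. □

To *select at temperature $t$* from a finite set means to choose each option with probability proportional to $\exp(-\text{score}/t)$. This is the exponential mechanism [12]. Adding a constant to all scores has no effect on it.

**Lemma 3.3.** *The expected score of the selected option is at most the least score plus $t\ln(\text{number of options})$. If every score changes by at most $c$, the law of the selection changes by at most $2c/t$ in total variation.*

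*Proof.* The selection law minimizes the expected score minus $t$ times the entropy. Comparing it with a point mass gives the first claim. For the second, each probability is multiplied by at least $e^{-2c/t}$. □

### 3.2 Stability Induced by Generalization

Let $\mathcal M_R(\mathbf z)=\{f:\Delta_{\mathbf z}(f)\le R\}$. We first show that this set is thin in any fixed direction when $R$ is small compared with $\sqrt n$.

**Lemma 3.4.** *For every $u:\mathcal Z\to[-1,1]$ and $0<\theta\le1/2$,*

$$\mathbb E\sup_{f,g\in\mathcal M_R(\mathbf z)}\rho_{\mathbf z}\big(u(\ell_f-\ell_g)\big)\le\frac{9R}{\theta n}+8\theta\sqrt n+8\bar\gamma_n .$$

*Proof.* Suppose first that $\rho u=0$, and let $\psi_\pm=(1\pm u)/2$. Given $\mathbf z$, put each $i$ into $I_\pm$ independently with probability $\theta\psi_\pm(z_i)$. Apply (3) to $(f,I_+)$ and to $(g,I_-)$, take expectations given $\mathbf z$, and add. For all $f,g\in\mathcal M_R(\mathbf z)$, this yields

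$$\theta v(\mathbf z)+\frac{\theta n}2\rho_{\mathbf z}\big(u(\ell_f-\ell_g)\big)-2R\le\sum_\pm\mathbb E\Big[\sum_{i\in I_\pm}a_{\mathbf z\setminus I_\pm}(z_i)\,\Big|\,\mathbf z\Big]. \tag{6}$$

Unconditionally, $I_\pm$ is a $(\theta/2)$-random set. Given $I_\pm$, the data points are independent. Those in $I_\pm$ have law $2\psi_\pm\rho$, and the others have law

$$\rho_\pm=\frac{1-\theta\psi_\pm}{1-\theta/2}\,\rho .$$

The density of $\rho_\pm$ is within $\theta$ of $1$, so its relative entropy with respect to $\rho$ is at most $\theta^2$. By Pinsker's inequality, $\rho_\pm^{\,n-j}$ and $\rho^{n-j}$ are within $\theta\sqrt n$ in total variation. Thus, given $|I_\pm|=j$, the inner sum in (6) has expectation at most

$$2j\big(\mathbb E_{\mathbf w\sim\rho^{n-j}}\,\rho(\psi_\pm a_{\mathbf w})+\theta\sqrt n\big).$$

Now $\psi_++\psi_-=1$, and $|I_+|$ and $|I_-|$ have the same law. By (2) and (4), the right side of (6) has expectation at most $\theta n(\mathcal E^*+\bar\gamma_n+2\theta\sqrt n)$. Using (2) on the left side, we find that the expected supremum is at most

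$$4R/(\theta n)+4\theta\sqrt n+4\bar\gamma_n.$$

For general $u$, apply this to $(u-\rho u)/2$ and use $|\rho_{\mathbf z}(\ell_f-\ell_g)|\le R/n$. □

**Proposition 3.5.** *If $A$ generalizes and $R_n=o(\sqrt n)$, then*

$$\sup_\rho\ \mathbb E\sup_{f,g\in\mathcal M_{R_n}(\mathbf z)}\|\ell_f-\ell_g\|_{\mathbf z}\to0 .$$

*Proof.* Fix $\varepsilon$ and draw the pool. Neither $m$ nor $H$ depends on $n$. Put

$$u_{JJ'}=\operatorname{sign}(g_J-g_{J'}),\qquad X_{JJ'}=\sup_{f,g\in\mathcal M_{R_n}(\mathbf z)}\rho_{\mathbf z}\big(u_{JJ'}(\ell_f-\ell_g)\big)\ge0 .$$

For $f,g\in\mathcal M_{R_n}(\mathbf z)$ and all $J,J'$, the triangle inequality gives

$$\|\ell_f-\ell_g\|_{\mathbf z}\le X_{JJ'}+2\|\ell_f-g_J\|_{\mathbf z}+2\|\ell_g-g_{J'}\|_{\mathbf z}.$$

Choose the nearest candidates and average over the pool. By Lemma 3.2,

$$\|\ell_f-\ell_g\|_{\mathbf z}\le24\varepsilon+4R_n/n+\sum_{J,J'}\mathbb E[X_{JJ'}\mid\mathbf z].$$

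The right side does not depend on $f$ or $g$.

Now condition on the positions and values of the pool. Each $u_{JJ'}$ is then fixed, and the remaining data $\mathbf z'$ consist of at least $n-m$ independent points with law $\rho$. We have $\mathcal M_{R_n}(\mathbf z)\subset\mathcal M_{R_n+m}(\mathbf z')$, and the pool contributes at most $m/n$ to $X_{JJ'}$.

Apply Lemma 3.4 to $\mathbf z'$ with $\theta=(R_n+m)^{1/2}n^{-3/4}$. It shows that $\mathbb EX_{JJ'}\to0$ uniformly in $\rho$. The number of pairs is fixed and $\varepsilon$ is arbitrary, so the claim follows. □

**Theorem 3.6.** *The following are equivalent.*

*(a) The regularization algorithm $A$ generalizes.*

*(b) $A$ is equivalent to a uniformly $\beta_n$-stable randomized algorithm for some $\beta_n\to0$.*

*(c) For every positive sequence with $\sqrt n\,\beta_n\to\infty$, $A$ is equivalent to a uniformly $\beta_n$-stable randomized algorithm.*

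*Proof.* Clearly (c) implies (b). A uniformly $\beta_n$-stable algorithm has expected gap at most $\beta_n$ [1]. The expected gap of $A$ is then at most $\beta_n+\operatorname{dist}_n(A,A')$, so (b) implies (a).

Assume (a). In proving (c) we may suppose that $\beta_n\le n^{-1/4}$. Fix $\varepsilon$, and let $t=8/\beta_n$ and $W=tH/\varepsilon$. Then $W=o(\sqrt n)$. The algorithm $A'$ draws the pool, selects $J$ at temperature $t$ with score

$$\inf_{f\in\mathcal H}\big\{L_{\mathbf z}(f)+W\|\ell_f-g_J\|_{\mathbf z}\big\},$$

and returns $g_J$.

*Stability.* For large $n$ we have $W\le n$ and $m/n\le\beta_n/2$. A replaced position enters the pool with probability at most $m/n$. If it does not enter, the candidates are unchanged and every score changes by at most $2$. The output laws are therefore within $m/n+4/t\le\beta_n$ in total variation.

*Approximation.* Let $\hat f$ attain the infimum for the selected $J$ to within $1$. Lemma 3.3, and Lemma 3.2 applied to $f_{\mathbf z}$, give

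$$\mathbb E\big[\Delta_{\mathbf z}(\hat f)+W\|\ell_{\hat f}-g_J\|_{\mathbf z}\big]\le6\varepsilon W+tH+1\le8\varepsilon W .$$

Take $R_n=(W\sqrt n)^{1/2}$, so that $R_n=o(\sqrt n)$ and $W/R_n\to0$. By Markov's inequality, $\hat f\in\mathcal M_{R_n}(\mathbf z)$ with probability $1-o(1)$. Proposition 3.5 then gives

$$\mathbb E\|a_{\mathbf z}-b_{\mathbf z}\|_{\mathbf z}\le\mathbb E\|a_{\mathbf z}-g_J\|_{\mathbf z}\le8\varepsilon+o(1),$$

uniformly in $\rho$. By Lemma 3.1, $\limsup_n\operatorname{dist}_n(A,A')\le16\varepsilon$.

Finally, let $\varepsilon$ decrease to $0$ sufficiently slowly with $n$, and use a constant algorithm for the finitely many initial values of $n$. □

### 3.3 A Finite-Sample Bound

The preceding proof treats $H$ as a constant. In general, a selection among $e^H$ candidates may raise the objective by $tH$. When $H$ is large, this can be enough to reach an unrelated almost-minimizer. We therefore select the information gradually, so that each step is held in place by the one before it.

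Fix an integer $s\ge1$. A *sketch of density $p$* consists of a $p$-random set $I$ and independent uniform signs $\sigma_i$, all independent of $\mathbf z$. Split $I$ in increasing order into $r=\lceil|I|/s\rceil$ buckets $I_1,\dots,I_r$ of size at most $s$. As in [3], form the signed sums $Y_l(f)=\sum_{i\in I_l}\sigma_i\ell_f(z_i)$. For $y\in\{-s,\dots,s\}^r$, define

$$Q(f,y)=L_{\mathbf z}(f)-\frac12\sum_{i\in I}\ell_f(z_i)+\sum_{l=1}^r|Y_l(f)-y_l| .$$

Replacing one data point changes $Q$ by at most $2$. The middle term halves the weight of the sketched points. Signed perturbations of these weights then amount to deletions, which (3) controls.

For the analysis, put $h_f=\ell_f-a_{\mathbf z}$ and $\Delta=\Delta_{\mathbf z}$, so that $\sum_ih_f(z_i)=\Delta(f)$. Define

$$G(I)=\sup_f\Big\{\sum_{i\in I}h_f(z_i)-\Delta(f)\Big\}\ge0,\qquad D(f)=\Delta(f)-\frac12\sum_{i\in I}h_f(z_i)+\frac12G(I),$$

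and $\tilde Q(f,y)=D(f)+\sum_l|Y_l(f)-y_l|$. The difference $Q-\tilde Q$ depends on neither $f$ nor $y$. By the definition of $G$, and by (2)–(4) when $p\le1/4$,

$$\tilde Q(f,y)\ge D(f)\ge\Delta(f)/2\ge0,\qquad\mathbb EG(I)\le2pn\bar\gamma_n . \tag{7}$$

We need two comparison inequalities. The first is the contraction principle [10], and the second is a one-sided variant of the argument in [11].

**Lemma 3.7.** *Let $F,\phi,\phi'$ be bounded functions on a set. Let $\sigma$ be a uniform sign, and let $\chi,\chi'$ be independent centered Bernoulli$(p)$ variables. Then*

$$\mathbb E\sup(F+\sigma|\phi|)\le\mathbb E\sup(F+\sigma\phi),\qquad\mathbb E\sup\big(F+\chi\min(\phi,\phi')\big)\le\mathbb E\sup(F+\chi\phi+\chi'\phi').$$

*Proof.* For any bounded $\psi$,

$$\mathbb E\sup(F+\chi\psi)=\sup_{e,e'}\big\{pF(e)+(1-p)F(e')+p(1-p)(\psi(e)-\psi(e'))\big\}.$$

When $p=1/2$, we may exchange $e$ and $e'$, so the last difference may be replaced by its absolute value. This gives the first claim.

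For $\psi=\min(\phi,\phi')$, the difference $\psi(e)-\psi(e')$ is at most the corresponding difference for whichever function attains the minimum at $e'$. So the left side of the second claim is at most the larger of $\mathbb E\sup(F+\chi\phi)$ and $\mathbb E\sup(F+\chi'\phi')$. By Jensen's inequality, each is at most the right side. □

**Lemma 3.8.** *(a) For a sketch of density $p\le1/4$, there is a random variable $U$ with $\mathbb EU\le24\sqrt s\,\bar\gamma_n$ such that, simultaneously for all $f,g,y$,*

$$\|\ell_f-\ell_g\|_{\mathbf z}\le\frac{10\sqrt s}{pn}\big(\tilde Q(f,y)+\tilde Q(g,y)\big)+U .$$

*(b) If $s\le n/4$, there is a random variable $U_0$ with $\mathbb EU_0\le10\sqrt s\,\bar\gamma_n$ such that $\|h_f\|_{\mathbf z}\le10\Delta(f)/\sqrt s+U_0$ for all $f$.*

*Proof.* We omit the argument $z_i$ inside sums. Let $I^\pm=\{i\in I:\sigma_i=\pm1\}$. Each of these is a $(p/2)$-random set. We use the following consequence of the Khintchine and Cauchy–Schwarz inequalities, for nonempty $S$:

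$$\mathbb E_\sigma\Big|\sum_{i\in S}\sigma_ic_i\Big|\ge\frac1{\sqrt{3|S|}}\sum_{i\in S}|c_i| . \tag{8}$$

(a) We first pass from the buckets to the points of $I$. Fix $\mathbf z$ and $I$, write $Y_l=Y_l(f)-Y_l(g)$, and let

$$U_1=\sup_{f,g}\Big\{\sum_l\big(\mathbb E_\sigma|Y_l|-|Y_l|\big)-4D(f)-4D(g)\Big\}.$$

The buckets use independent signs, and $D$ does not depend on the signs. Symmetrize with new signs $\eta_l$, and apply the first part of Lemma 3.7 to each bucket in turn. This gives

$$\mathbb E_\sigma U_1\le\mathbb E\sup_{f,g}\Big\{2\sum_l\eta_lY_l-4D(f)-4D(g)\Big\}=2\,\mathbb E_\sigma\sup_f\Big\{2\sum_{I}\sigma_ih_f-4D(f)\Big\}\le8\,\mathbb E_\sigma G(I^+).$$

Hence $\mathbb EU_1\le8pn\bar\gamma_n$. By (8),

$$\sum_I|h_f-h_g|\le2\sqrt s\Big(\sum_l|Y_l|+4D(f)+4D(g)+U_1\Big). \tag{9}$$

We next pass from $I$ to the whole dataset. Let $\chi_i=\mathbf 1_{i\in I}-p$. We have $|h_f-h_g|=h_f+h_g-2\min(h_f,h_g)$, and

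$$-\sum_i\chi_ih_f=p\Delta(f)-\sum_Ih_f\le2D(f)-2(1-p)\Delta(f).$$

It follows that

$$pn\|h_f-h_g\|_{\mathbf z}-\sum_I|h_f-h_g|\le2D(f)+2D(g)+U_2, \tag{10}$$

where

$$U_2=2\sup_{f,g}\Big\{\sum_i\chi_i\min(h_f,h_g)-(1-p)\big(\Delta(f)+\Delta(g)\big)\Big\}.$$

Apply the second part of Lemma 3.7 to each $i$ in turn. The supremum then separates into two suprema with the same law, so

$$\mathbb EU_2\le4\,\mathbb E\sup_f\Big\{\sum_i\chi_ih_f-(1-p)\Delta(f)\Big\}=4\,\mathbb EG(I)\le8pn\bar\gamma_n .$$

Combine (9) and (10) with $|Y_l|\le|Y_l(f)-y_l|+|Y_l(g)-y_l|$. This proves (a), with $U=(2\sqrt s\,U_1+U_2)/(pn)$.

(b) Take $p=s/n$, fix $\mathbf z$ and $f$, and let $\bar G=\mathbb E[G(I^+)\mid\mathbf z]$. Each sum $\sum_{I^\pm}h_f$ has nonnegative mean and is at most $\Delta(f)+G(I^\pm)$. Its mean absolute value is therefore at most $2(\Delta(f)+\bar G)$.

Given $i\in I$, the mean of $|I|$ is at most $s+1$. So (8) and Jensen's inequality give

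$$\frac{s\,\|h_f\|_{\mathbf z}}{\sqrt{3(s+1)}}\le\mathbb E\Big[\,\Big|\sum_I\sigma_ih_f\Big|\ \Big|\ \mathbf z\Big]\le4\big(\Delta(f)+\bar G\big).$$

Since $\mathbb E\bar G\le s\bar\gamma_n$, we may take $U_0=10\bar G/\sqrt s$. □

**Theorem 3.9.** *Let $0<\beta\le\varepsilon\le1/2$, let $k\ge1$ satisfy $\gamma_k\le\varepsilon$, and put $\Lambda=\ln(k/(\beta\varepsilon))$. Suppose that*

$$n\ge\frac{Ck\Lambda^7}{\beta^2\varepsilon^4}\qquad\text{and}\qquad\gamma_{\lfloor n/2\rfloor}\le\frac{\beta\varepsilon^2}{C\Lambda^4}.$$

*Then there is a uniformly $\beta$-stable randomized algorithm $A'$ with $\operatorname{dist}_n(A,A')\le C\varepsilon$.*

*In particular, if $d\ge1$ and $\gamma_j\le\sqrt{d/j}$ for all $j\ge1$, the conclusion holds whenever*

$$n\ge\frac{Cd}{\beta^2\varepsilon^6}\ln^8\frac d{\beta\varepsilon}.$$

*Proof.* The last statement follows from the first with $k=\lceil d/\varepsilon^2\rceil$.

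*Parameters.* Let $N=\lceil\log_4H\rceil$ and $t=16(N+1)/\beta$. Let $s$ be the least positive integer with $Nt\ln(2s+1)\le\varepsilon\sqrt s$, and put

$$K=t\ln(2s+1),\qquad p_j=4^js/n,\qquad W=4^NK/\varepsilon .$$

By (5) and the minimality of $s$,

$$N=O(\Lambda),\qquad K=O(\Lambda^2/\beta),\qquad s=O(N^2K^2/\varepsilon^2).$$

For a large enough absolute constant, the hypotheses therefore imply

$$s\bar\gamma_n\le K,\qquad p_N\le1/4,\qquad W\le n,\qquad m/n\le\beta/2 .$$

*The algorithm.* Set $Q_0=0$. For $j=1,\dots,N$, draw a fresh sketch of density $p_j$, with $r_j$ buckets and functional $Q_j(f,y)$. Select $y^j$ at temperature $t$ with score

$$\inf_f\{Q_{j-1}(f)+Q_j(f,y)\},$$

and write $Q_j(f)=Q_j(f,y^j)$. After these $N$ steps, draw the pool and select $J$ at temperature $t$ with score

$$\inf_f\{Q_N(f)+W\|\ell_f-g_J\|_{\mathbf z}\}.$$

Return $g_J$.

*Stability.* On two neighboring datasets, use the same sketches and pool positions. Suppose that the pool avoids the replaced position. Given the same earlier selections, each score differs by at most $4$. Coupling the selections one at a time shows that the output laws are within $m/n+8(N+1)/t\le\beta$ in total variation.

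*The scores.* Replace each $Q_j$ by $\tilde Q_j$, with $\tilde Q_0=0$. This changes no selection probability. Put $f_0=f_{\mathbf z}$. For $1\le j\le N+1$, let $f_j$ attain, to within $1$, the infimum for the option selected at step $j$. Let $T_j$ be the expected value at $f_j$ of the expression minimized at that step, and let $T_0=0$. We claim that

$$T_j\le16K4^j\qquad(0\le j\le N+1). \tag{11}$$

At a step $j\le N$, one available option is the sketch of $f_{j-1}$, rounded to integers. Its score is at most $\tilde Q_{j-1}(f_{j-1})+D_j(f_{j-1})+r_j/2$. The $j$th sketch is independent of $(\mathbf z,f_{j-1})$, so (7) gives

$$\mathbb ED_j(f_{j-1})\le\mathbb E\Delta(f_{j-1})+p_jn\bar\gamma_n\le2T_{j-1}+K4^j .$$

There are $(2s+1)^{r_j}$ options, and $\mathbb Er_j\le4^j+1$. By Lemma 3.3,

$$T_j\le3T_{j-1}+K4^j+(K+\tfrac12)(4^j+1)+1\le3T_{j-1}+4K4^j .$$

This proves (11) for $j\le N$.

The pool is independent of $f_N$ given $\mathbf z$. Lemmas 3.2 and 3.3, together with $W\le n$ and $tH\le K4^N$, give

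$$T_{N+1}\le T_N+W(6\varepsilon+2T_N/n)+tH+1\le3T_N+8K4^N .$$

This proves the remaining case of (11).

*Approximation.* For $1\le j\le N$, the functional $\tilde Q_j$ occurs at both steps $j$ and $j+1$, and all terms of the scores are nonnegative. Lemma 3.8(a) and (11) therefore give

$$\mathbb E\|\ell_{f_j}-\ell_{f_{j+1}}\|_{\mathbf z}\le\frac{10(T_j+T_{j+1})}{4^j\sqrt s}+24\sqrt s\,\bar\gamma_n\le\frac{CK}{\sqrt s}.$$

Lemma 3.8(b) and $\mathbb E\Delta(f_1)\le2T_1$ give the same final bound for $j=0$. Moreover,

$$\mathbb E\|\ell_{f_{N+1}}-g_J\|_{\mathbf z}\le T_{N+1}/W\le64\varepsilon.$$

Summing these bounds and using $NK/\sqrt s\le\varepsilon$, we obtain

$$\mathbb E\|a_{\mathbf z}-b_{\mathbf z}\|_{\mathbf z}\le\mathbb E\|a_{\mathbf z}-g_J\|_{\mathbf z}\le C\varepsilon .$$

Since $\beta\le\varepsilon$ and $\gamma_{n-1}\le\varepsilon$, Lemma 3.1 completes the proof. □

## 4 Examples

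### 4.1 Binary Classification

Take $\lambda=0$ and the zero-one loss. A class of VC dimension $d$ has $\gamma_n\le C\sqrt{d/n}$, and $\|a_{\mathbf z}-b_{\mathbf z}\|_\rho$ is the probability that the two algorithms predict different labels. By Theorem 3.9, every empirical-risk minimizer over such a class agrees on 99% of predictions, on average, with a randomized algorithm of uniform stability $\tilde O(\sqrt{d/n})$.

The next result shows that this rate cannot be improved beyond logarithms, and that the threshold in Theorem 3.6 is sharp.

**Proposition 4.1.** *Let $\mathcal H$ consist of all classifiers on $\{1,\dots,d\}$, so that $\gamma_n\le\sqrt{d/n}$. Let $A'$ be uniformly $\beta_n$-stable.*

*(a) If $n\ge d$ and $\beta_n\le\frac14\sqrt{d/n}$, then $\operatorname{dist}_n(A,A')\ge1/64$.*

*(b) If $d=1$ and $\beta_n=O(n^{-1/2})$, then $\liminf_n\operatorname{dist}_n(A,A')>0$.*

*Proof.* Let $\rho$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. Fix a test point $(x,y)$, and let $S=y\sum_{i:x_i=x}y_i$. Then $a_{\mathbf z}(x,y)$ equals $0$ when $S>0$ and equals $1$ when $S<0$.

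Condition on all the $x_i$ and on the labels outside cell $x$. Let $\bar b(j)$ be the conditional mean of $b_{\mathbf z}(x,y)$ given $S=j$. Uniform labelings with $S=j>0$ and with $S=-j$ can be coupled to differ in $j$ positions. Hence $|\bar b(j)-\bar b(-j)|\le j\beta_n$. For $j\le1/(2\beta_n)$, the errors $\bar b(j)$ and $1-\bar b(-j)$ therefore sum to at least $1/2$. By symmetry,

$$\operatorname{dist}_n(A,A')\ge\tfrac14\Pr\big(0<|S|\le1/(2\beta_n)\big).$$

The central limit theorem now gives (b). In case (a), the cell is empty with probability at most $1/e$, so $\Pr(S=0)\le\frac12+\frac1{2e}$. Chebyshev's inequality gives $\Pr(|S|>1/(2\beta_n))\le4\beta_n^2n/d\le1/4$. The displayed probability is thus at least $1/16$. □

### 4.2 Convex Penalties and ℓ₁ Regularization

For convex penalties in the dictionary setting, the stable version can be taken to be deterministic. It is obtained by adding a small quadratic term, the modification suggested in [17, Section 4.2].

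**Corollary 4.2.** *In the dictionary setting, $\gamma_n\le\sqrt{8/n}$ for every coercive penalty, so Theorems 3.6 and 3.9 apply.*

*Suppose also that $\mathcal P$ is convex and lower semicontinuous, and that $n\mu_n\to\infty$ and $\sqrt n\,\mu_n\to0$. Then adding $\mu_n\|\alpha\|_{\ell_2}^2$ to (1) gives a deterministic algorithm that is equivalent to $A$ and is uniformly stable for $V$ with $\beta_n=2L^2\kappa/(n\mu_n)$.*

*Proof.* Maurer's inequality [11] bounds the expected supremum of $\sum_i\sigma_iV(f_\alpha(x_i),y_i)$ by $\sqrt2L$ times that of $\sum_{i,l}\sigma_{il}\langle f_\alpha(x_i),e_l\rangle$, where $(e_l)$ is an orthonormal basis of the output space. By Cauchy–Schwarz, the latter expected supremum is at most $\tau\sqrt{\kappa n}$. Symmetrization and $M\ge L\kappa^{1/2}\tau$ give the bound on $\gamma_n$.

The value of $\beta_n$ comes from [17, Theorem 3.5], with $\xi=2$ and $\lambda C=\mu_n/2$ in the notation used there.

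Let $\hat\alpha$ be the modified solution. Comparison with $0$ shows that $\hat\alpha\in\mathcal H$. Comparison with the solution of (1) gives

$$\Delta_{\mathbf z}(\hat\alpha)\le n\mu_n\tau^2/M=o(\sqrt n).$$

By Proposition 3.5, $\mathbb E\|a_{\mathbf z}-\ell_{\hat\alpha}\|_{\mathbf z}\to0$ uniformly in $\rho$.

Replacing one point changes the modified optimal value by at most $M/n$, and the empirical $V$-risk of the solution by at most $\beta_n+M/n$. So it changes $\lambda\mathcal P(\hat\alpha)$ by at most $\beta_n+2M/n+\mu_n\tau^2=o(1)$. Thus $\ell_{\hat\alpha}$ is uniformly $o(1)$-stable, and Lemma 3.1 applies. □

In particular, ℓ₁ regularization with fixed $\lambda$ and any tie-breaking rule is equivalent to a uniformly stable elastic net. This is a weaker form of stability that is sufficient for generalization, as asked for in [17]. By Theorem 3.6, it is also necessary.

### 4.3 An Algorithm That Is Not a Minimizer

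Theorem 3.6 does not follow from generalization and stability on typical datasets alone.

**Proposition 4.3.** *There is an algorithm with two possible outputs that generalizes, and whose output changes with probability $o(1)$ when one point is resampled, both uniformly in $\rho$, but which is not equivalent to any uniformly $o(1)$-stable algorithm.*

*Proof.* Let $\mathcal Z=\mathbb N\times\{\pm1\}$ with the zero-one loss, and for large $n$ let $d=\lceil n/\ln\ln n\rceil$. With $S_x=\sum_{i:x_i=x}y_i$ and $\operatorname{sign}0=1$, output the constant classifier $\prod_{x\le d}\operatorname{sign}S_x$. Since there are only two outputs, the algorithm generalizes.

A point in cell $x\le d$ affects the output only if the other labels in that cell sum to $0$ or $-1$. Given that there are $c$ such labels, this has probability at most

$$\binom c{\lfloor c/2\rfloor}4^{-\lfloor c/2\rfloor}\le C/\sqrt{c+1}.$$

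If the cell has mass $\pi_x>0$, then $\mathbb E[1/(c+1)]\le1/(n\pi_x)$. Resampling a point therefore changes the output with probability at most $C\sum_{x\le d}\sqrt{\pi_x/n}\le C\sqrt{d/n}=o(1)$.

Now let $\rho$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. The number of cells with exactly one point has mean $(1+o(1))n/\ln n$. By the Efron–Stein inequality its variance is at most $2n$, so such a cell exists with probability $1-o(1)$. Flipping the label in the first such cell preserves the law of $\mathbf z$ and reverses the output. Every uniformly $\beta$-stable algorithm is therefore at distance at least $(1-\beta)/2-o(1)$. □

## 5 Stability and Well-Posedness

The generalization bound used in [17] requires $\beta=o(n^{-1/2})$, which lies just outside the range of Theorem 3.6. We now identify the additional property that this rate expresses.

Call $f$ a *$\delta$-minimizer* for $\rho$ if $\rho\ell_f\le\mathcal E^*+\delta$. Define

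$$\omega(\delta)=\sup_\rho\ \sup\big\{\|\ell_f-\ell_g\|_\rho:\ f,g\text{ are }\delta\text{-minimizers for }\rho\big\}.$$

The problem is *uniformly well-posed* if $\omega(\delta)\to0$ as $\delta\to0$.

**Theorem 5.1.** *Suppose that $\gamma_n=O(n^{-1/2})$. The following are equivalent.*

*(a) The problem is uniformly well-posed.*

*(b) $A$ is equivalent to a uniformly $o(n^{-1/2})$-stable randomized algorithm.*

*(c) For every positive sequence with $n\beta_n\to\infty$, $A$ is equivalent to a uniformly $\beta_n$-stable randomized algorithm.*

*Proof.* Assume (a). In proving (c) we may take $\beta_n\le n^{-1/2}$. As in [15], run $A$ on a uniformly random subset of $m=\lfloor n\beta_n\rfloor$ points. This is $\beta_n$-stable in total variation. By (2) and Markov's inequality, for every $\delta>0$,

$$\mathbb E\|a_{\mathbf z}-b_{\mathbf z}\|_\rho\le\omega(\delta)+2\gamma_m/\delta .$$

Together with Lemma 3.1, this gives (c). Clearly (c) implies (b).

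Now suppose that (a) fails. Then there is $\omega_0>0$ such that, for every $\delta>0$, some $\rho$ has $\delta$-minimizers $f,g$ with $\|\ell_f-\ell_g\|_\rho\ge\omega_0$. Let $\psi=\operatorname{sign}(\ell_f-\ell_g)$ and $u=(\psi-\rho\psi)/2$. Then

$$\rho\big(u(\ell_f-\ell_g)\big)\ge(\omega_0-\delta)/2.$$

For $0<\theta\le1/2$, let $\rho_\pm=(1\pm\theta u)\rho$, and let $\mathbb E_\pm$ denote expectation under $\mathbf z\sim\rho_\pm^n$. Apply (2) to $\rho_+$ with comparator $g$, and to $\rho_-$ with comparator $f$. Since $f$ and $g$ are $\delta$-minimizers for $\rho$, we get

$$\mathbb E_+\rho(ua_{\mathbf z})\le\rho(u\ell_g)+\frac{\gamma_n+\delta}\theta,\qquad\mathbb E_-\rho(ua_{\mathbf z})\ge\rho(u\ell_f)-\frac{\gamma_n+\delta}\theta .$$

The two samples can be coupled to differ in at most $n\theta$ positions on average. Hence a uniformly $\beta_n$-stable $A'$ satisfies

$$|\mathbb E_-\rho(ub_{\mathbf z})-\mathbb E_+\rho(ub_{\mathbf z})|\le n\theta\beta_n.$$

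Using $\rho\le2\rho_\pm$ and letting $\delta\to0$, we obtain

$$\omega_0/2\le2\gamma_n/\theta+n\theta\beta_n+4\operatorname{dist}_n(A,A').$$

Take $\theta=c/\sqrt n$, with $c$ large enough that the first term is at most $\omega_0/4$. Under (b), the other two terms tend to zero, which is a contradiction. □

Since $\rho u=0$, the last argument needs stability only for the unpenalized loss $V$. We record three consequences in the dictionary setting.

* **Uniformly convex penalties.** Suppose that $\mathcal P(\alpha)+\mathcal P(\alpha')-2\mathcal P(\frac{\alpha+\alpha'}2)\ge c\|\alpha-\alpha'\|_{\ell_2}^\xi$ throughout $\mathcal H$, with $c>0$. This is the condition of [17], imposed on all pairs. Any two $\delta$-minimizers then satisfy $\lambda c\|\alpha-\alpha'\|_{\ell_2}^\xi\le2M\delta$. Their losses $V$ are close, and therefore so are their penalties. The problem is uniformly well-posed for every $\xi$, including $\xi\ge3$.

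* **The ℓ₁ penalty with the square loss.** For bounded labels, comparison with the midpoint shows that two $\delta$-minimizers satisfy $\rho|f_\alpha-f_{\alpha'}|^2\le4M\delta$. The problem is again uniformly well-posed, although the penalty has no curvature.

* **The ℓ₁ penalty with the hinge loss.** Take one constant feature $\varphi=1$, labels $\pm1$, $0<\lambda<1$, and $\Pr(y=1)=(1+\lambda)/2$. Both $\alpha=0$ and $\alpha=1$ minimize the penalized risk, and their penalized losses differ. So this algorithm attains every rate with $\sqrt n\,\beta_n\to\infty$, up to equivalence, and no rate $o(n^{-1/2})$.

## 6 Discussion

For regularization algorithms with a bounded loss and a fixed parameter, distribution-free generalization and uniform stability are the same property up to equivalence. At rates above $n^{-1/2}$, nothing beyond generalization is required of the penalty. At rates $o(n^{-1/2})$, and in the setting of [17], the required property is uniform well-posedness. Convexity of the penalty is one way to obtain it.

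Several questions remain. Apart from Corollary 4.2, our stable algorithms are randomized, and the general constructions are not computationally efficient. It would be useful to implement them with polynomially many calls to a minimization oracle. We have not determined the best dependence on $\varepsilon$ in Theorem 3.9, or whether its logarithms can be removed. Finally, Theorem 5.1 assumes a gap of order $n^{-1/2}$. For problems that generalize more slowly and are not well-posed, we have not classified the attainable rates between $n^{-1}$ and $n^{-1/2}$.
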